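# An additive approximation scheme for quadratic facility location with indivisible users and distance decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic model of Schmitt and Singh assigns indivisible users to a limited number of capacitated facilities, discounting each demand by a factor that depends on the facility. We give an approximation scheme for instances in which this factor is a decaying function of distance. Distances come from a metric of bounded doubling dimension or a network excluding a fixed minor, and each user follows one of finitely many fixed continuous decay laws. Demands, capacities and the density of locations are arbitrary. Let $W$ be total demand plus total capacity. For every fixed $\varepsilon>0$, we compute in polynomial time a lower bound and a partial assignment whose objective value exceeds it by at most $\varepsilon W$. This assignment overloads no facility by more than a factor $1+\varepsilon$. Under a condition on total capacity, a greedy step produces a fully feasible solution. If the capacities are slightly perturbed at random, its expected certified gap is at most $\varepsilon W$ plus an explicit term that is small on large, spread-out instances. For exact worst-case capacities, we show that a sufficiently small error of this kind is NP-hard to achieve, even in the Euclidean plane.

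*Keywords:* quadratic integer optimization, facility location models, lower bounds, approximation schemes, distance decay

## 1. Introduction

We study the following model, introduced by Schmitt and Singh [16]:

$$z^*=\min_{x,y,u}\ \sum_{j\in J}C_j(1-u_j)^2 \tag{1a}$$

$$\text{s.t.}\quad u_j=\frac{\sum_{i\in I}U_iP_{i,j}x_{i,j}}{C_j}\le 1\qquad\forall j\in J \tag{1b}$$

$$\sum_{j\in J}y_j\le B \tag{1c}$$

$$\sum_{j\in J}x_{i,j}=1\qquad\forall i\in I \tag{1d}$$

$$x_{i,j}\le y_j,\quad x_{i,j},y_j\in\{0,1\}\qquad\forall i\in I,\ j\in J. \tag{1e}$$

User $i$ has demand $U_i>0$, and facility $j$ has capacity $C_j>0$. Assigning $i$ to $j$ puts a load $U_iP_{i,j}$ on $j$, where $P_{i,j}\in(0,1]$. At most $B$ facilities open, with $1\le B\le|J|$, and every user goes whole to one of them. We write $C(S)=\sum_{j\in S}C_j$, $n=|I|+|J|$ and $W=\sum_iU_i+C(J)$. The set $J_L$ consists of the $B$ largest facilities.

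Model (1) is NP-hard, and heuristics for it are developed in [15]. In [17], Schmitt and Singh derive an analytical lower bound and use it to certify gaps of at most 11% on their instances. That bound sees $P$ only through $D=\sum_iU_i\max_jP_{i,j}$, so its gap cannot be reduced by further computation. For example, take two unit capacities, $B=2$, and one user who exactly fills the first facility but not the second. Then $z^*=1$, while the bound is $1/2$.

We ask how small a certified gap can be made in polynomial time when $P$ arises from travel distances, as it does in the application behind the model. A *decay law* is a continuous function $p:[0,\infty)\to(0,1]$ that tends to zero. An instance is *geographic* if $P_{i,j}=p_i(d(i,j))$, where every $p_i$ belongs to a fixed finite list of decay laws and $d$ is one of the following.

- **(D)** A metric in which every ball is covered by $\kappa$ balls of half the radius, for a fixed $\kappa$. Euclidean distances in fixed dimension and great-circle distances qualify.
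- **(M)** The shortest-path metric of an undirected network with no $K_h$ minor, for a fixed $h$. Planar road networks qualify.

The metric and the matrix $P$ are part of the input. Irrational data are given to sufficiently many digits; our constructions leave room for this rounding.

We prove three results for geographic instances.

- Theorem 1 is an approximation scheme with additive error $\varepsilon W$. It returns a valid lower bound for model (1), together with an assignment that may omit users and overload facilities by a factor $1+\varepsilon$.
- Theorem 2 returns a solution satisfying every constraint of model (1), under a capacity condition close to that of [17]. Up to $2\varepsilon W$ and an explicit term, it is as good as every solution with all $u_j\le1-\varepsilon$. With randomly perturbed capacities, a similar guarantee holds in expectation against the lower bound itself.
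- Theorem 3 shows that such slack or perturbation cannot be dispensed with unless P = NP.

To our knowledge, no approximation scheme for model (1) with indivisible users has been published. Schemes are known for uncapacitated location in minor-free networks [8] and for clustering with unit demands and uniform capacities in the plane [7]. Heterogeneous distance decay without capacities is studied in [12]. On the packing side, there are schemes for multiple knapsack [5], for a bounded number of machine types [2], and for restricted assignment of bounded rank-width [14]. In the last problem a job has the same size on all its machines, and the machines have a common deadline.

Two difficulties separate our setting from these. First, demands and capacities range over unboundedly many scales. A dynamic program that counts the users of each size crossing a separator then has $n^{\Theta(\log n)}$ states. Second, overestimating a distance is unsafe, because a nearer user is a heavier user. Lemma 2 resolves the first difficulty and Lemma 1 the second. We build on shifting [1], ball carving [3], the deletion arguments of [10, 11], and the rounding of Shmoys and Tardos [18]. Perturbing the input follows the idea of smoothed analysis [19].

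Section 2 presents the scheme and its lower bound, and Section 3 the upper bound. Section 4 proves the hardness result. Section 5 concludes.

## 2. An Approximation Scheme and Its Lower Bound

Let $\varphi(\ell,C)=C-C\max\{0,1-\ell/C\}^2$. This function is non-decreasing in both arguments, 2-Lipschitz in $\ell$ and 1-Lipschitz in $C$. It satisfies $\min\{\ell,C\}\le\varphi(\ell,C)\le C$ and $\varphi(0,C)=0$.

A *partial assignment* sends each user to at most one facility and uses at most $B$ facilities. If its loads are $\ell_j$, its *saving* is $\sum_j\varphi(\ell_j,C_j)$. Let $F(C)$ be the largest saving of a partial assignment with $\ell_j\le C_j$ for all $j$. Then

$$z^*\ge C(J)-F(C). \tag{2}$$

We approximate $F(C)$ using three lemmas. Throughout, $\varepsilon\in(0,1)$ is a fixed rational, and the constants in $O(\varepsilon)$ are absolute.

A *hierarchy of order $T$* is a rooted tree of height at most $T$ whose leaves are some of the users and facilities. Each leaf has one of $T$ *types*. For an internal node $v$ and types $\tau,\tau'$, consider the values $P_{i,j}$ over users $i$ of type $\tau$ and facilities $j$ of type $\tau'$ below $v$. If such values exist and agree within a factor $1+\varepsilon$, let $q_v(\tau,\tau')$ be the smallest. In that case we say that $v$ *covers* these pairs $(i,j)$.

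**Lemma 1.** *There is a constant $T$ and a polynomial-time algorithm that, given a geographic instance, lists hierarchies of order $T$ with the following property. Every pair with $P_{i,j}\ge\varepsilon$ is covered in at least a fraction $1-\varepsilon$ of them.*

*Proof.* Choose $R$ so that every law is below $\varepsilon$ on $[R,\infty)$. Choose $\rho\le1/4$ so that every law varies by a factor at most $1+\varepsilon$ on each subinterval of $[0,R+1]$ of length $8\rho$. The type of a user will record its law.

It suffices to construct a random hierarchy, with polynomially many equally likely outcomes, such that every pair with $d(i,j)<R$ satisfies the following with probability at least $1-\varepsilon$. For some node $v$ above $i$ and $j$,

$$|d(i',j')-d(i,j)|\le4\rho\quad\text{for all } i',j' \text{ below } v \text{ with the types of } i,j. \tag{3}$$

**Case (D).** Let $m=\lceil\kappa^3/\varepsilon\rceil$ and $\Delta=mR$. Take an ordered maximal set of *centers* with pairwise distances at least $\Delta$. Draw $r$ uniformly from $\{\Delta,\Delta+R,\dots,2\Delta-R\}$, and assign each point to the first center within distance $r$.

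If $i$ and $j$ are separated, some center within $2\Delta$ of $i$ has exactly one of them within distance $r$. There are at most $\kappa^3$ centers that close to $i$, and each does so for at most one value of $r$. The separation probability is thus at most $\varepsilon$.

Make the clusters the children of the root, and their points the leaves. Each cluster has diameter at most $4\Delta$, so a maximal $\rho$-separated subset of it has bounded size. Let the type of a point record the index of its nearest member of this subset. Then (3) holds at the cluster containing $i$ and $j$.

**Case (M).** We use three published facts about $K_h$-minor-free graphs. Each has a polynomial-time construction.

(a) *Shortcut partitions* [4]. The vertices can be partitioned into connected clusters of diameter at most $\rho$ with the following property, where $H$ is the graph obtained by contracting the clusters. For any two vertices at distance at most $R+1$, their clusters are joined in $H$ by a path with at most $k=k(h,R/\rho+1/\rho)$ edges, all of whose clusters meet one shortest path between the two vertices.

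(b) *Weak coloring numbers* [13]. The vertices of $H$ can be ordered so that $|\mathcal R(x)|\le\omega=\omega(h,k)$ for all $x$. Here $y\in\mathcal R(x)$ if some $x$–$y$ path with at most $k$ edges has $y$ as its earliest vertex in the order.

(c) *Low-treewidth partitions* [9]. For every $m\ge2$, the vertices of $H$ can be partitioned into $m$ sets such that deleting any one leaves treewidth $O_h(m)$.

An *elimination forest* of a graph is a rooted forest on its vertices in which the ends of every edge are ancestor and descendant. Every connected subgraph then contains a vertex that is an ancestor of all its other vertices.

We first recall an argument from [11]. *A chordal graph of treewidth at most $w$ has a random vertex set, with $m^w$ equally likely outcomes, that contains each vertex with probability at most $w/m$ and whose deletion leaves an elimination forest with at most $m^w$ levels.*

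This is trivial for $w=0$. Otherwise, split each component into breadth-first layers. A layer has treewidth at most $w-1$, since contracting the earlier layers gives a vertex adjacent to all of it. If $A$ is a component of a layer, its neighbors in the previous layer form a clique. Indeed, two non-adjacent neighbors would lie on a chordless cycle through $A$ and the earlier layers.

Delete the layers in one random residue class modulo $m$. Apply induction to the components of the other layers, using the same random choice in all of them. The surviving neighbors of $A$ in the previous layer lie on one root path, and we hang the forest of $A$ below the lowest of them, if there is one. A root path meets fewer than $m$ layers, which proves the claim.

Now delete a random part in (c), and apply the claim with a larger $m$ to a chordal completion of what remains. For any constant $\beta>0$, this gives a random set $Z$ that contains each vertex of $H$ with probability at most $\beta$, and an elimination forest of $H-Z$ of bounded height. Take $\beta=\varepsilon/(3\omega(k+1))$.

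For every $x$ and $y\in\mathcal R(x)$, fix a path witnessing this membership. *Keep* a user or facility in cluster $x$ if all the paths fixed for $x$ avoid $Z$. Each is kept with probability at least $1-\varepsilon/3$. Add a root above the forest, attach each kept point as a leaf of its cluster, and prune nodes with no kept point below them. Choose a representative vertex in each cluster. The *hubs* of a node $x$ are the representatives of the clusters in $\mathcal R(x)$.

Let $i,j$ be kept, with $d(i,j)\le R+1$. We claim that some common ancestor has a hub $g$ with

$$d(i,g)+d(g,j)\le d(i,j)+2\rho. \tag{4}$$

Let $x,x'$ be their clusters, and let $y$ be the earliest vertex on the path given by (a). Then $y\in\mathcal R(x)\cap\mathcal R(x')$, and the representative of $y$ satisfies (4). The fixed paths from $x$ and $x'$ to $y$ form a connected subgraph of $H-Z$. It contains a vertex $x''$ that equals or lies above each of $x$ and $x'$. Since $x''$ is on a witnessing path, $y\in\mathcal R(x'')$. This proves the claim.

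Finally, give the nodes and leaves random labels from a set of constant size, so that any two labels coincide with probability at most $\varepsilon/3$. Pairwise independence achieves this with polynomially many outcomes. The type of a leaf records, by depth, the labels along its root path and its distances to the hubs of its ancestors. These distances are capped at $R+2$ and rounded down to multiples of $\rho$. The number of types is bounded.

Let $d(i,j)<R$. With probability at least $1-\varepsilon$, both points are kept, and the two children of their lowest common ancestor $v$ that lead to them have different labels. Any $i',j'$ as in (3) then also have lowest common ancestor $v$. Using the hub in (4) gives $d(i',j')\le d(i,j)+4\rho\le R+1$. Applying (4) to $i',j'$ gives $d(i,j)\le d(i',j')+4\rho$. Hence (3) holds. □

The next lemma merges arbitrarily many subtrees in a single step. Its running time is polynomial when the dimension is logarithmic.

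**Lemma 2.** *Fix $\eta\in(0,1/2]$. Let $S_1,\dots,S_m$ be finite non-empty sets of items, each item having a vector in $\mathbb Q^N$ and a non-negative cost. Suppose the $k$th coordinates in $S_c$ lie in a given interval of length $w_{c,k}$, and let $w=\sum_{c,k}w_{c,k}$. A selection takes one item from each set; its vector and cost are the sums. In time $2^{O_\eta(N)}$ times a polynomial, one can list $2^{O_\eta(N)}$ selections with the following property. For every selection, some listed one has its vector within $\ell_1$-distance $2\eta w$ and has at most $1+\eta$ times the cost.*

*Proof.* Let $w_k=\sum_cw_{c,k}$, and ignore coordinates with $w_k=0$. Call $(c,k)$ *heavy* if $w_{c,k}>\eta^4w_k$. Each $k$ belongs to at most $\eta^{-4}$ heavy pairs.

For each $k$, guess an interval of length $\eta w_k$ containing the $k$th coordinate of the sum. For each heavy $(c,k)$, guess an interval of length $\eta^2w_{c,k}$ containing the $k$th coordinate of the item taken from $S_c$. A total of $2^{O_\eta(N)}$ guesses suffices to include a correct one for every selection.

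For each guess, remove the items that contradict it. Solve a linear program for probability distributions on the sets $S_c$ such that the expected sum lies in the guessed intervals and the expected cost $c^*$ is minimum. A selection consistent with the guess is feasible for this program, so it costs at least $c^*$.

Draw the items independently, and let $Y$ be their sum. Bounding the heavy and the other pairs separately gives

$$\operatorname{Var}Y_k\le\tfrac14\Big(\sum_c\eta^4w_{c,k}^2+\sum_c\eta^4w_kw_{c,k}\Big)\le\eta^4w_k^2 .$$

Hence $Q=\sum_k(Y_k-\mathbb EY_k)^2/w_k$ has expectation at most $\eta^4w$. The method of conditional expectations finds a selection with

$$\frac{\text{cost}}{c^*}+\frac{Q}{\eta^3w}\le1+\eta .$$

(If $c^*=0$, every outcome has cost zero and we omit the first term.) This selection costs at most $(1+\eta)c^*$ and has $Q\le\eta^2w$. By the Cauchy–Schwarz inequality, $\|Y-\mathbb EY\|_1\le\sqrt{Qw}\le\eta w$. Moreover, $\mathbb EY$ is within $\eta w$ of every selection consistent with the guess. We list one such selection per feasible guess. □

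We now fix a hierarchy and describe assignments by bounded amounts of information at its leaves. Discard all users with $U_i<\varepsilon W/n$ and all facilities with $C_j<\varepsilon W/n$. Round the remaining demands down and the remaining capacities up to powers of $1+\varepsilon$, obtaining *weights* $\hat U_i$ and $\hat C_j$. Two users, or two facilities, are in the same *class* if they have the same type and weight. There are $O(\log n)$ classes.

Suppose $v$ covers $(i,j)$, and let $\lambda=\hat U_iq_v$, with $q_v$ evaluated at their types. We define the *grade* and the *nominal load* $\nu$ of the pair at $v$.

- If $\lambda\le\varepsilon\hat C_j$, the grade is $0$ and $\nu=\lambda$.
- If $\varepsilon(1+\varepsilon)^{s-1}\hat C_j<\lambda\le\varepsilon(1+\varepsilon)^s\hat C_j$ with $s\ge1$, the grade is $s$ and $\nu=\varepsilon(1+\varepsilon)^{s-1}\hat C_j$.

Both depend only on $v$ and the two classes, and

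$$\nu\le\hat U_i,\qquad \nu\le U_iP_{i,j}\le(1+\varepsilon)^3\nu. \tag{5}$$

Let $M$ be the largest integer with $\varepsilon(1+\varepsilon)^{M-1}\le1$. Pairs of grade above $M$ do not fit, and we ignore them.

In a *plan*, each user chooses one of its ancestors. Each facility $j$ places an *order* $o_{j,v,s}\ge0$ for every ancestor $v$ and grade $s\le M$, with total $o_j\le\hat C_j$. An order of grade $0$ is a multiple of $\varepsilon\hat C_j/T$. An order of grade $s\ge1$ is a multiple of the nominal load of that grade. Every leaf thus has a bounded number of choices. The *cost* of a plan is the number of facilities with $o_j>0$.

At node $v$, let $X_a$ be the total weight of the users of class $a$ that chose $v$. Let $Y_{b,s}$ be the total of the grade-$s$ orders placed at $v$ by facilities of class $b$. The *shortfall* at $v$ is

$$\Psi_v=\min_{f\ge0}\Big\{\sum_{b,s}Y_{b,s}-\sum_{a,b}\nu_{a,b}f_{a,b}\ :\ \sum_b\hat U_af_{a,b}\le X_a\ \ \forall a,\quad\sum_{a:\,(a,b)\text{ has grade }s}\nu_{a,b}f_{a,b}\le Y_{b,s}\ \ \forall b,s\Big\}. \tag{6}$$

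Here $(a,b)$ ranges over the pairs of classes covered by $v$, and $f_{a,b}$ is a fractional number of users. Since $\nu_{a,b}\le\hat U_a$, the shortfall is 1-Lipschitz in $(X,Y)$ for the $\ell_1$ norm. The *score* of the plan is

$$\sum_j\varphi(o_j,\hat C_j)-2\sum_v\Psi_v .$$

**Lemma 3.** *(i) Suppose a partial assignment respects the capacities and uses only covered pairs of undiscarded leaves. Then some plan of cost at most $B$ has score at least its saving minus $O(\varepsilon)W$.*

*(ii) From any plan one can compute, in polynomial time, an assignment of some of the users to the facilities with $o_j>0$. Its loads are at most $(1+\varepsilon)^5C_j$, and its saving is at least the score minus $O(\varepsilon)W$.*

*Proof.* (i) Each assigned user chooses a node that covers its pair, and the other users choose arbitrarily. Each facility orders the nominal load it receives at each node and grade, rounding down in grade $0$. All shortfalls vanish. By (5),

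$$\hat C_j\ge\ell_j\ge o_j\ge(1+\varepsilon)^{-3}\ell_j-\varepsilon\hat C_j,$$

and the claim follows from the properties of $\varphi$.

(ii) Solve (6) at each node $v$. Spread $f_{a,b}$ evenly over the users of class $a$ that chose $v$, and over the facilities of class $b$ in proportion to their orders of the relevant grade. Each user is assigned to an extent of at most one, and no order is exceeded. The total nominal load is $\sum_jo_j-\sum_v\Psi_v$.

We round as in [18]. An order of grade $s\ge1$ has room for an integer number of users; split it into that many unit slots. Pool the grade-$0$ users of each facility, sort them by decreasing nominal load, and cut them into consecutive unit slots, the last possibly partial. We now have a fractional matching of users to slots. Its support contains an integral matching with at least the same total nominal load.

Let $\nu_j$ be the nominal load of $j$ in this matching. The user in the first grade-$0$ slot contributes at most $\varepsilon\hat C_j$. The user in each later one contributes at most the fractional nominal load of the preceding slot. Thus $\nu_j\le o_j+\varepsilon\hat C_j$, and

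$$\sum_j\max\{0,o_j-\nu_j\}\le\sum_v\Psi_v+\varepsilon\sum_j\hat C_j .$$

By (5), the true load lies between $\nu_j$ and $(1+\varepsilon)^3\nu_j\le(1+\varepsilon)^5C_j$. The bound on the saving follows because $\varphi$ is monotone, 2-Lipschitz in the load and 1-Lipschitz in the capacity. □

We can now prove the main result.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm finds, for any geographic instance, a partial assignment with loads $\ell_j\le(1+\varepsilon)C_j$ and saving $V\ge F(C)-\varepsilon W$. The number $\underline z=C(J)-V-\varepsilon W$ satisfies*

$$C(J)-F\big((1+\varepsilon)C\big)-\varepsilon W\ \le\ \underline z\ \le\ z^*. \tag{7}$$

*Proof.* We obtain error $O(\varepsilon)W$ and overload $(1+\varepsilon)^5$. Rescaling $\varepsilon$ then gives the first statement.

Take a partial assignment attaining $F(C)$. Its pairs with $P_{i,j}<\varepsilon$ carry a load of at most $\varepsilon W$. So do its pairs involving a discarded user or facility. By Lemma 1 and averaging, there is a listed hierarchy in which its remaining uncovered pairs also carry at most $\varepsilon W$. Remove all these pairs. By Lemma 3(i), this hierarchy has a plan of cost at most $B$ and score at least $F(C)-O(\varepsilon)W$.

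We search for such a plan in each listed hierarchy. A *subplan* at a node or leaf $v$ consists of the choices of the leaves in its subtree. Its *profile* has the following coordinates:

- for each depth $t$ and user class, the weight of the users of that class that chose their ancestor at depth $t$;
- for each depth $t$, facility class and grade, the total of the corresponding orders;
- the part of the score contributed by the facilities and nodes in the subtree.

There are $N=O(\log n)$ coordinates. Let $\hat W_v$ be the total weight in the subtree. A coordinate of the first two kinds lies between zero and the weight of its class in the subtree. The last coordinate lies in $[-2\hat W_v,\hat W_v]$. These intervals have total length at most $K\hat W_v$, where $K=T(M+1)+3$.

The profile at $v$ is obtained by adding the profiles at its children and subtracting $2\Psi_v$ from the last coordinate. Since $\Psi_v$ is a 1-Lipschitz function of that sum, the profile is a 3-Lipschitz function of it.

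At each leaf, list all choices. At each internal node, apply Lemma 2 to the lists of its children. As $N=O(\log n)$, all lists have polynomial size and are computed in polynomial time.

We claim that every subplan at a node $v$ of height $m$ has a listed counterpart with at most $(1+\eta)^m$ times the cost and with profile within $e_m\hat W_v$, where

$$e_0=0,\qquad e_m=3(e_{m-1}+2\eta K).$$

To see this, replace the subplan at each child by its listed counterpart. Then apply Lemma 2 to the resulting selection, and use the Lipschitz bound.

We have $e_T\le3^{T+1}\eta K$. Choose the constant $\eta$ so that $e_T\le\varepsilon$ and $(1+\eta)^T\le1+\varepsilon$. Some root list then contains a plan of cost at most $(1+\varepsilon)B$ and score at least $F(C)-O(\varepsilon)W$.

Among all listed plans of cost at most $(1+\varepsilon)B$, take one of highest score and apply Lemma 3(ii). If more than $B$ facilities are used, retain the $B$ with the largest savings. This loses at most a fraction $\varepsilon$ of the saving, and proves the first statement.

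The right inequality in (7) follows from (2). The left one holds because the assignment respects the capacities $(1+\varepsilon)C$, so that $V\le F((1+\varepsilon)C)$. □

The objective (1a) of the returned assignment is at most $\underline z+\varepsilon W+\varepsilon^2C(J)$. No bound on the ratio of two demands or two capacities is needed, and a user may be as large as a facility.

## 3. A Greedy Upper Bound

We next restore all the constraints of model (1). The bound in [17] assumes that an auxiliary model is feasible, which amounts to $D\le C(J_L)$. We strengthen this to

$$D+\Gamma\le C(J_L),\qquad\text{where }\ \Gamma=\max_{i\in I}U_i\sum_{j\in J}P_{i,j}. \tag{8}$$

We also put $\Gamma^+=\Gamma+C(J)/B$. Suppose the demands and the sums $\sum_jP_{i,j}$ stay bounded while $W$ and $B$ grow. Then $\Gamma^+/W$ tends to zero.

---

**Algorithm 1** Greedy completion

**Input:** a partial assignment that respects the capacities, and a set $S$ of $B$ open facilities containing those it uses.

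1. While some unassigned user fits into a facility of $S$, assign it there.
2. If all users are assigned, return the solution.
3. Close a facility of $S\setminus J_L$, unassign its users, and open a facility of $J_L\setminus S$. Go to Step 1.

---

**Lemma 4.** *Under (8), Algorithm 1 returns a feasible solution of model (1) in polynomial time. It increases the objective value by at most $\Gamma^+$.*

*Proof.* Step 1 never increases the objective. Whenever Step 3 is reached, some user $i$ fits nowhere. The spare capacities then satisfy $r_j<U_iP_{i,j}$ for all $j\in S$, so they sum to less than $\Gamma$. Hence $C(S)<D+\Gamma$, which by (8) rules out $S=J_L$. Step 3 is therefore always possible, and it runs at most $B$ times. At each such moment the objective value is

$$C(J\setminus S)+\sum_{j\in S}r_j^2/C_j\le C(J\setminus S)+\Gamma .$$

Suppose Step 3 runs $t\ge1$ times, replacing $j_s$ by $k_s$ in round $s$. Let $S_0$ be the initial set. Closing $j_t$ costs at most $C_{j_t}$, so the final value is at most

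$$C(J\setminus S_0)+\Gamma+C_{j_1}+\sum_{s<t}\big(C_{j_{s+1}}-C_{k_s}\big).$$

The first term is at most the initial value. Since $k_s\in J_L$ and $j_s\notin J_L$, each summand is non-positive and $C_{j_1}\le C(J)/B$. □

Let $z^*_\varepsilon$ be the optimum of model (1) with the additional constraints $u_j\le1-\varepsilon$. For $\sigma\in(0,1]$, a *$\sigma$-perturbation* multiplies each capacity by an independent uniform random number from $[1,1+\sigma]$. We treat perturbed capacities as exact reals; the algorithms apply only arithmetic and comparisons to them.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. For a geographic instance satisfying (8), a polynomial-time algorithm returns a lower bound $\underline z\le z^*$ and a feasible solution of model (1), of value $\bar z$, with the following properties.*

*(i) $\bar z\le z^*_\varepsilon+2\varepsilon W+\Gamma^+$.*

*(ii) If the algorithm is run on a $\sigma$-perturbation of the instance, then*

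$$\mathbb E[\bar z-\underline z]\le\mathbb E\Big[\Big(2+\frac{16}{\sigma}\Big)\varepsilon W+\Gamma^+\Big],$$

*where all quantities refer to the perturbed instance.*

*Proof.* Take $\underline z$ from Theorem 1. Run the algorithm of Theorem 1 again with capacities $(1-\varepsilon)C$. The resulting loads are at most $C_j$, and restoring the capacities does not decrease the saving. Lemma 4 gives

$$\bar z\le C(J)-F\big((1-\varepsilon)C\big)+\varepsilon W+\Gamma^+. \tag{9}$$

(i) A solution attaining $z^*_\varepsilon$ respects the capacities $(1-\varepsilon)C$. Since $\varphi$ is 1-Lipschitz in the capacity, $F((1-\varepsilon)C)\ge C(J)-z^*_\varepsilon-\varepsilon W$. Substitute this in (9).

(ii) The perturbation preserves (8). By (7) and (9),

$$\bar z-\underline z\le F\big((1+\varepsilon)C\big)-F\big((1-\varepsilon)C\big)+2\varepsilon W+\Gamma^+ .$$

Let $C^0$ denote the unperturbed capacities. If $\xi$ is uniform on $[1,1+\sigma]$, the laws of $(1+\varepsilon)\xi$ and $(1-\varepsilon)\xi$ have total variation distance at most $4\varepsilon/\sigma$. We can therefore couple vectors $C^+$ and $C^-$, distributed as $(1+\varepsilon)C$ and $(1-\varepsilon)C$, so that each coordinate differs with probability at most $4\varepsilon/\sigma$.

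Take an optimal partial assignment for $C^+$ and empty the facilities at which the two vectors differ. The result respects $C^-$, and each emptied facility loses at most $C_j^+\le4C_j^0$. Hence

$$\mathbb E\,F(C^+)-\mathbb E\,F(C^-)\le\frac{16\varepsilon}{\sigma}\,C^0(J).$$

Since $C^0(J)\le W$, the claim follows. □

Every solution pays for its closed facilities, so $z^*\ge C(J\setminus J_L)$. The additive guarantee thus becomes a relative one whenever a constant share of $W$ must be closed. This holds, for example, when $B=0.7|J|$ as in [17], capacities lie within a constant factor of each other, and total demand is at most a constant times total capacity.

**Corollary 1.** *Fix $\Lambda\ge1$ and $\sigma,\delta\in(0,1]$. Consider a geographic instance satisfying (8), $W\le\Lambda\,C(J\setminus J_L)$ and $\Gamma^+\le\delta W/(4\Lambda)$. On its $\sigma$-perturbation, a polynomial-time algorithm returns a feasible solution of model (1) whose certified gap $(\bar z-\underline z)/\bar z$ has expectation at most $\delta$.*

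*Proof.* Perturbation at most doubles $W$ and $\Gamma^+$, and it does not decrease the sum of the $|J|-B$ smallest capacities. Apply Theorem 2(ii) with $\varepsilon=\delta\sigma/(72\Lambda)$. □

## 4. Hardness for Exact Capacities

Chekuri and Khanna [5] show that generalized assignment is hard to approximate even when an item's sizes in different bins are nearly equal. We show that distances in the plane suffice to create such small differences.

**Theorem 3.** *Let $p$ be a decay law that has a continuous negative derivative on $(0,\infty)$ and can be evaluated to any precision in polynomial time. There is an $\varepsilon_0>0$ such that it is NP-hard to approximate either $z^*$ or $F(C)$ within $\varepsilon_0W$. This holds for feasible instances in the Euclidean plane in which every user follows the law $p$.*

*Proof.* For some $\gamma>0$, the following problem is NP-hard [6]. Given a graph of maximum degree three on $m$ vertices and an integer $k<m$, decide whether its independence number is at least $k$ or at most $k-\gamma m$.

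Subdividing every edge twice raises the independence number by the number of edges and at most quadruples the number of vertices. After adjusting $\gamma$ and $k$, we may assume that the graph is subdivided in this way and that $m$ is large.

Color the edges with $c\in\{-1,0,1\}$. The edges at an original vertex receive distinct colors. On each path $v,a,b,w$ replacing an original edge, the middle edge receives a color different from both outer ones.

*Placing the vertices.* Let $L_c(\alpha,\beta)=\alpha-c\beta$. We seek points $t_v\in\mathbb Q^2$ such that, for distinct vertices $v,v'$,

$$L_c(t_v)=L_c(t_{v'})\iff vv'\text{ is an edge of color }c. \tag{10}$$

Treat the points of the original vertices as free parameters. On a path $v,a,b,w$, the equation of the edge $va$ confines $t_a$ to a line through $t_v$; let $\theta$ be a new parameter along that line. The other two equations determine $t_b$, which moves along a line through $t_w$ at a nonzero rate as $\theta$ varies.

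Each $L_c(t_x)$ is now a linear function of the parameters. If $x$ is an original vertex $v$, or is joined to $v$ by color $c$, this function is $L_c(t_v)$. Otherwise it depends on the parameter $\theta$ of its own path and on no other path parameter.

The only unwanted identity that could remain is $L_c(t_a)\equiv L_c(t_b)$, for a color $c$ other than that of $ab$. It would force $t_a\equiv t_b$. This is impossible, since for fixed $t_w$ the point $t_b$ stays on a line while $t_a$ ranges over the plane.

Thus (10) holds outside $O(m^2)$ hyperplanes of parameters, and we can find a solution of polynomial bit size. By scaling and translating it, we bring all points as close to $(0,1)$ as required below.

*The instance.* For each vertex $v$ with $t_v=(\alpha,\beta)$, put a facility at $(\alpha/\beta,1/\beta)$. It lies on the ray from $(c,0)$ with direction $(L_c(t_v),1)$. For each color $c$ and each distinct value $L$ among the numbers $L_c(t_v)$, put a user of color $c$ at

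$$(c,0)-\frac{(L,1)}{\sqrt{1+L^2}} .$$

The users of color $c$ lie on the unit circle about $(c,0)$. The one with $L=L_c(t_v)$ is the unique farthest from facility $v$; call it *designated* for $v$. By (10), two facilities share a designated user exactly when they are adjacent.

Give every user of color $c$ the demand $a_c/p(1+\sqrt{1+c^2})$, where $(a_{-1},a_0,a_1)=(9,10,12)$. Bring the points close enough to $(0,1)$ that every load of color $c$ is within $1/(2m)$ of $a_c$.

At each facility, the designated user is the lightest of its color. Distinct rays differ in angle by at least $2^{-\mathrm{poly}(m)}$, and $p'$ is bounded away from zero on $[1,3]$. We can therefore compute $\mu\in[2^{-\mathrm{poly}(m)},1/m]$ such that every other user of that color is heavier by at least $\mu$.

Let $C_v$ be a rational exceeding the total of the three designated loads by an amount between $\mu/3$ and $2\mu/3$. Round the remaining data so that each load changes by less than $\mu/10$. All loads are then within $1/m$ of $9$, $10$ or $12$, and $|C_v-31|\le4/m$.

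The designated triple fits into $v$ and saves at least $31-4/m$. No other triple with one user of each color fits. The only way to write $31$ as a sum of numbers from $\{9,10,12\}$ is $9+10+12$. Hence every other set that fits has load at most $30+3/m$. It leaves spare capacity at least $0.9$ and saves at most $C_v-1/40$.

Finally, add a facility of capacity $\sum_iU_i=O(m)$. It can hold all users, so model (1) is feasible. Place it at a constant distance, large enough that its saving can never exceed $\gamma m/160$. Set $B=k+1$.

*The gap.* If there is an independent set of size $k$, give its facilities their designated triples and send all other users to the remote facility. This shows

$$C(J)-z^*\ge31k-4 .$$

Suppose instead that every independent set has size at most $k-\gamma m$. The facilities that hold their designated triples are independent, so

$$C(J)-z^*\le F(C)\le(k+1)\Big(31+\frac4m\Big)-\frac{\gamma m}{40}+\frac{\gamma m}{160}.$$

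For large $m$ the two cases differ by at least $\gamma m/80$, while $W=O(m)$. By (2), the same gap holds for $F(C)$. □

Theorem 3 covers the exponential, stretched exponential, Gaussian and power laws. It also applies to planar networks: draw every segment between a user and a facility, and subdivide at the crossings. On the instances of this proof, the assignment returned by Theorem 1 need only exceed capacities by an arbitrarily small constant factor, yet meeting them exactly with the same accuracy is NP-hard.

## 5. Conclusions

On geographic instances, the obstacle to approximating the best saving within $\varepsilon W$ is the exact fit of users into nearly full facilities. An arbitrarily small overload removes this obstacle for any finite list of continuous decay laws, with arbitrary demands and capacities. Under condition (8), a small random perturbation of the capacities gives fully feasible solutions with a certified gap of the same order, apart from the term $\Gamma^+$.

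The results are theoretical. The degree of the polynomial grows very quickly as $\varepsilon$ decreases, and we report no experiments. The error is additive, and it becomes relative only under assumptions such as those of Corollary 1. It remains open whether the running time can be reduced to $f(\varepsilon)n^{O(1)}$, and whether the term $\Gamma^+$ can be removed.
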